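\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\rtfrm}{\textsf{R-TFRM}}
\newcommand{\rrtfrm}{\textsf{R}$^2$\textsf{-TFRM}}
\newcommand{\IRu}{IR$_u$}
\newcommand{\IRM}{IR$_{\mathbf M}$}
\newcommand{\bb}{\mathbf b}
\newcommand{\xx}{\mathbf x}

\title{A Short Proof of Optimality and Uniqueness for the\\
Robust Transaction Fee Redistribution Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transaction Fee Redistribution Mechanism (TFRM) confirms the $k$ highest of
the $n$ bids in a block, charges VCG prices, and pays each included user a
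rebate computed from the other bids. Damle, Padala and Gujar (AAMAS 2024) cap
the total rebate at $k$ times the $k$-th highest bid. Their main theorem says
that, for $n\ge k+2$, the largest fraction of the fees that a non-negative linear
rebate function can guarantee to the confirmed users is $k/n$, and that exactly
one such function does so. It defines their Robust TFRM (\rtfrm). Their proof
uses four claims and a lemma on partial sums to derive a finite linear program,
and then solves that program. We prove the theorem by duplicating one bid in an
extremal counterexample. The proof uses no auxiliary result and adapts an
induction of Apt, Conitzer, Guo and Markakis. It needs neither linearity nor
non-negativity, so the theorem holds for all deterministic anonymous rebate
functions and all $1\le k<n$.
\end{abstract}

\section{Introduction}

Space in a blockchain is scarce, and users compete for it by attaching bids to
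their transactions. A \emph{transaction fee mechanism} (TFM)~\cite{roughgarden}
decides which transactions are confirmed and what their users pay. Prices are
needed to find the most valuable transactions, but the designer of a public
blockchain may wish to hand much of the money back.

\paragraph{Transaction Fee Redistribution Mechanism (TFRM).}
Damle, Padala and Gujar~\cite{dpg} do this with rebates. A block holds bids
$b_1\ge\dots\ge b_n$. The first $k$ are confirmed at the VCG price $b_{k+1}$,
and each of the $n$ users gets a rebate that depends only on the other bids. If
the rebates are non-negative and can never exceed the revenue $kb_{k+1}$, then a
miner who inserts fake bids can wipe them out. Damle et al.\ therefore raise the
cap on the total rebate to $kb_k$. Their Robust TFRM (\rtfrm) pays each user
\[
  \frac kn\times(\text{the $k$-th highest of the other bids}).
\]
Their main theorem~\cite[Theorem~4]{dpg} states that, for $n\ge k+2$, this is the
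unique non-negative linear rule within the cap that maximizes the worst-case
fraction of the fees returned to the confirmed users. The optimal fraction is
$k/n$. Their guarantees against strategic miners, and their randomized
mechanism, are built on this theorem.

\paragraph{Our Goal.}
We look for a direct proof of the whole theorem: feasibility, optimality and
uniqueness.

\paragraph{\rtfrm: Challenges.}
Feasibility is quick to check, and the profile in which all bids are equal shows
that $k/n$ cannot be beaten. The work lies in uniqueness. The cap and the
guarantee constrain only \emph{sums} of rebates, over different sets of users,
and from these one must recover each individual rebate. The proof
in~\cite[Appendix~B]{dpg} works with the coefficients of the linear rule. It
shows that the first $k$ coefficients vanish, and turns the constraints into a
finite linear program with a lemma of Guo and Conitzer~\cite{gc07}. It then
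changes variables and follows a chain of inequalities to identify the optimum.

\paragraph{Our Contributions.}
Throughout, transactions have equal size, $1\le k<n$, rebate functions are
deterministic and anonymous, and constraints apply to every bid profile,
including those with ties.

\begin{enumerate}[leftmargin=*,itemsep=0.2em]
\item \textbf{A Short Proof.} We replace all of the steps above by one
(Theorem~\ref{thm:main}). Take a list of other bids on which a competing rule
differs from \rtfrm, with as many copies of its $k$-th entry as possible, and add
one more copy. In the resulting block, all rebates that differ from those of
\rtfrm\ are equal, and one of them goes to a confirmed user. If they are too
high, the cap fails. If they are too low, the guarantee fails.

\item \textbf{Non-linear Rebates.} The proof does not use linearity. Hence
\rtfrm\ is the unique worst-case optimal rule within the cap among all rebate
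functions, whether or not they are linear, continuous or non-negative.

\item \textbf{Strategic Miners.} We also give short proofs of the accompanying
results of~\cite{dpg} on miner manipulation. The impossibility under the cap
$kb_{k+1}$ extends to non-linear non-negative rebates
(Proposition~\ref{prop:imp}). Among non-negative rebate functions within the cap
$kb_k$, only \rtfrm\ secures the fraction $k/n$ against a strategic miner
(Corollary~\ref{cor:rri}).
\end{enumerate}

\section{Related Work}\label{sec:rw}

\paragraph{Transaction Fee Mechanism (TFM).}
Roughgarden~\cite{roughgarden} models fee markets as auctions whose auctioneer
can submit fake bids. Chung and Shi~\cite{chungshi} prove impossibility results
for TFMs and use included but unconfirmed bids to set prices. The TFRM model,
the mechanisms studied here, and the theorem that we reprove are due to Damle et
al.~\cite{dpg}. Theirs is the only earlier proof of that theorem known to us.

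\paragraph{Redistribution Mechanism (RM).}
For identical items and unit demand, the mechanism of Bailey~\cite{bailey} and
Cavallo~\cite{cavallo} gives each agent $1/n$ of the least revenue that can arise
as its own bid varies. \rtfrm\ is this rule with $kb_k$ in place of the revenue,
and our feasibility check is the usual one for it. Guo and
Conitzer~\cite{gc07,gc09} and Moulin~\cite{moulin} find the worst-case optimal RM
that runs no deficit. The linear programming method of~\cite{dpg} comes
from~\cite{gc07,gc09}.

For the assignment of a single task, Porter, Shoham and
Tennenholtz~\cite{porter} and Atlamaz and Yengin~\cite{atlamaz} study Groves
mechanisms that give each agent a fair share of an order statistic. The latter
authors identify those with the smallest deficit. These results are close to the
case $k=1$ of Theorem~\ref{thm:main}. They assume a guarantee for each agent,
whereas for $k\ge2$ we have one only for a sum of $k$ rebates.

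\paragraph{Undominated Groves Mechanisms.}
The argument closest to ours is due to Apt, Conitzer, Guo and
Markakis~\cite{apt,gmac}. To show that the optimal-in-expectation linear
mechanisms are collectively undominated, they use profiles in which two adjacent
bids are tied, together with a backward induction on the number of bids equal to
a given order statistic. Our extremal choice is that induction. In their setting
the upper and lower bounds both concern the total rebate, and so give an equation
at tied profiles. Their theorem does not apply here, because \rtfrm\ can run a
deficit and the lower bound concerns only the confirmed users.

\smallskip
Thus the mechanism and the form of the induction are both known. What we add is
the observation that the induction still works with a lower bound on the
confirmed users alone, and that it then replaces the entire linear programming
analysis of \rtfrm.

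\section{Preliminaries}\label{sec:prelim}

We recall the parts of the model of~\cite{dpg} that we need.
Table~\ref{tab:notation} lists the notation.

\begin{table}[t]
\centering
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$n$, $k$ & Numbers of included and of confirmed transactions\\
$[k]$ & The confirmed users $\{1,\dots,k\}$\\
$D_m$ & Non-increasing lists of $m$ non-negative reals\\
$\bb\in D_n$ & Bid profile of the block\\
$\bb_{-i}\in D_{n-1}$ & The list $\bb$ with its $i$-th entry deleted\\
$r_i=g(\bb_{-i})$ & Rebate to user $i$ under the rebate function $g$\\
$f$ & Fraction of the fees guaranteed to the confirmed users\\
$\hat e_{\mathsf{wc}}$ & Resilient Redistribution Index (RRI)\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\paragraph{TFRM Model.}
Fix integers $1\le k<n$. A block includes $n$ transactions of equal size. We
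number their users so that $b_1\ge\dots\ge b_n\ge0$, breaking ties arbitrarily.

\begin{definition}[Rebate Function and TFRM]\label{def:tfrm}
A (deterministic, anonymous) \emph{rebate function} is any map
$g:D_{n-1}\to\mathbb R$. Its TFRM confirms the users in $[k]$, charges each of
them $b_{k+1}$, and pays every included user $i$ the rebate $r_i=g(\bb_{-i})$.
The function is \emph{linear} if $g(\xx)=c_0+c_1x_1+\dots+c_{n-1}x_{n-1}$ for
real constants $c_j$.
\end{definition}

\paragraph{Utility Model.}
A user who values confirmation at $\theta_i$ has utility $\theta_i-b_{k+1}+r_i$
if confirmed, and $r_i$ otherwise. An honest miner has utility
$kb_{k+1}-\sum_{i=1}^n r_i$.

\subsection{TFRMs: Desirable Properties}\label{sec:props}

\paragraph{Incentives and Efficiency.}
Every TFRM satisfies \emph{restricted user incentive compatibility} (RUIC):
truthful bidding is optimal for an included user when the other included bids
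$\xx$ are fixed. Indeed, the rebate is $g(\xx)$ whatever the user bids, and
confirmation costs $x_k$. A bid above $x_k$ is confirmed and a bid below $x_k$ is
not. With truthful bids the $k$ highest values are confirmed, which is
\emph{allocative efficiency} (AE).

\paragraph{Individual Rationality (IR).}
A TFRM is \IRu\ if truthful users always have non-negative utility. This holds
when $g\ge0$. Conversely, $g(\xx)$ is both the rebate and the utility of user $n$
at the profile $(\xx,0)$. So \IRu, the condition $g\ge0$, and the condition that
$r_n\ge0$ at every profile are equivalent. A TFRM is \IRM\ if
$\sum_i r_i\le kb_{k+1}$ at every profile, and \emph{Approx-}\IRM\ if
$\sum_i r_i\le kb_k$ at every profile.

\subsection{Strategic Miners}

A strategic miner chooses the $n$ bids in the block, and some of them may be
fake. The protocol then applies Definition~\ref{def:tfrm} to these bids.

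\begin{definition}[Resilient Redistribution Index (RRI)~\cite{dpg}]
\label{def:rri}
Let $\bb$ be the profile after manipulation, and let $S\subseteq\{1,\dots,n\}$ be
the set of genuine users. Then
\[
 \hat e_{\mathsf{wc}}=\inf_{\bb,S}\
 \frac{\sum_{i\in S}r_i}{|S\cap[k]|\cdot b_{k+1}},
\]
where the infimum is over all pairs with a positive denominator.
\end{definition}

As in~\cite[Example~2]{dpg}, fees that the miner pays to itself are not counted.
The RRI computations in~\cite{dpg} take $S=[k]$. Our statements and proofs are
also valid if the infimum is restricted to that case.

\section{TFRM: Impossibilities for Arbitrary Rebate Functions}\label{sec:imp}

Two impossibility results~\cite[Theorems~2 and~3]{dpg} explain the design of
\rtfrm: unconfirmed users must receive rebates, and \IRM\ must be relaxed. The
second is proved in~\cite{dpg} for linear rebates, but the same attack by the
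miner works in general. The proof of the main theorem uses neither result.

\begin{proposition}\label{prop:imp}
Let $1\le k<n$ and let $g$ be any rebate function.
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item If the unconfirmed users receive zero rebate at every profile, then $g=0$.
\item If the TFRM is \IRu\ and \IRM, then $\hat e_{\mathsf{wc}}=0$.
\end{enumerate}
\end{proposition}

Both parts follow by lowering a user's bid to zero, which leaves that user's
rebate unchanged. The proof is in Appendix~\ref{app:imp}.

\section{\rtfrm: Optimality and Uniqueness}\label{sec:main}

\paragraph{The Design Problem.}
The task is to choose $g$ and $f$ so as to maximize $f$, subject to the following
constraints for every $\bb\in D_n$:
\begin{align}
 r_n&\ge0 &&\text{(\IRu)},\label{eq:ir}\\
 \textstyle\sum_{i=1}^n r_i&\le k\,b_k &&\text{(Approx-\IRM)},\label{eq:cap}\\
 \textstyle\sum_{i=1}^k r_i&\ge f\,k\,b_{k+1}
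   &&\text{(worst-case fraction)}.\label{eq:frac}
\end{align}
With $g$ restricted to be linear, this is the program that defines
\rtfrm~\cite[Figure~3]{dpg}. We solve it without the restriction.

\begin{theorem}\label{thm:main}
Let $1\le k<n$. The rebate function $g^*(\xx)=\frac kn x_k$ satisfies
\eqref{eq:ir}--\eqref{eq:frac} with $f=\frac kn$. Conversely, if a rebate
function $g$ satisfies \eqref{eq:cap} and \eqref{eq:frac} at every profile for
some $f\ge\frac kn$, then $g=g^*$ and $f=\frac kn$.
\end{theorem}

\begin{proof}
Under $g^*$, confirmed users receive $\frac kn b_{k+1}$ and the others receive
$\frac kn b_k$. All rebates lie in $[0,\frac kn b_k]$, which gives \eqref{eq:ir}
and \eqref{eq:cap}. Moreover, \eqref{eq:frac} holds at every profile exactly when
$f\le\frac kn$. It remains to show that $g=g^*$.

Suppose not. Among the lists $\xx$ with $g(\xx)\ne\frac kn x_k$, choose one with
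the most entries equal to its own $k$-th entry, and put $t=x_k$. Insert one more
copy of $t$ to get the profile
\[
 \bb=(x_1,\dots,x_{k-1},\,t,\,t,\,x_{k+1},\dots,x_{n-1}).
\]
Since $b_k=b_{k+1}=t$, every list $\bb_{-i}$ has $k$-th entry $t$. If $b_i=t$,
then $\bb_{-i}=\xx$, so $r_i=g(\xx)$. If $b_i\ne t$, then $\bb_{-i}$ has more
copies of $t$ than $\xx$ has, so $r_i=\frac kn t$ by the choice of $\xx$. Thus
every rebate is $g(\xx)$ or $\frac kn t$, and $r_k=g(\xx)$.
\begin{itemize}[leftmargin=*,itemsep=0.2em]
\item If $g(\xx)>\frac kn t$, then $\sum_{i=1}^n r_i>n\cdot\frac kn t=kb_k$,
contradicting \eqref{eq:cap}.
\item If $g(\xx)<\frac kn t$, then
$\sum_{i=1}^k r_i<k\cdot\frac kn t\le fkb_{k+1}$, contradicting
\eqref{eq:frac}.\qedhere
\end{itemize}
\end{proof}

\paragraph{The Linear Case.}
The function $g^*$ is linear, so it is also the unique optimum among linear
rebate functions. Since $D_{n-1}$ has non-empty interior in $\mathbb R^{n-1}$, a
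linear rebate function determines its coefficients. The unique optimal solution
is therefore
\[
 f^*=\frac kn,\qquad c_k^*=\frac kn,\qquad c_j^*=0\quad(j\ne k).
\]
This is the full statement of~\cite[Theorem~4]{dpg}.

\begin{example}
Let $n=4$, $k=2$ and $\xx=(5,3,1)$. Duplicating the second entry gives
$\bb=(5,3,3,1)$, with rebates
\[
 g(3,3,1),\quad g(5,3,1),\quad g(5,3,1),\quad g(5,3,3).
\]
The first and last lists contain more copies of $3$ than $\xx$ does. Once their
rebates are known to be $\frac32$, constraint \eqref{eq:cap} reads
$3+2g(\xx)\le6$, and \eqref{eq:frac} with $f=\frac12$ reads
$\frac32+g(\xx)\ge3$. Hence $g(\xx)=\frac32$.
\end{example}

\noindent\underline{Note.} The proof only copies bids that are already present.
Theorem~\ref{thm:main} therefore remains true when bids are restricted to any set
of non-negative reals with a positive element, such as the multiples of a
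currency's smallest unit.

\subsection{\rtfrm: Consequences for Miner Manipulation}

A manipulated block is just another bid profile, so Theorem~\ref{thm:main} also
identifies the best rule against a strategic miner. The first assertion below
is~\cite[Theorem~5]{dpg}. The proofs for this subsection are in
Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:rri}
Let $1\le k<n$. \rtfrm\ has $\hat e_{\mathsf{wc}}=\frac kn$. Every other rebate
function that satisfies \IRu\ and Approx-\IRM\ has
$\hat e_{\mathsf{wc}}<\frac kn$.
\end{corollary}

\paragraph{Robust and Rational TFRM (\rrtfrm).}
This variant pays each \rtfrm\ rebate with probability $\alpha$, using randomness
that the miner can neither predict nor influence. For completeness we record its
guarantees~\cite[Theorems~6 and~7]{dpg}. As in~\cite{dpg}, they follow by
scaling.

\begin{corollary}\label{cor:rr}
Let $1\le k<n$, and fix $\alpha\in(0,1)$ independently of the bids. \rrtfrm\ is
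AE and \IRu, and is RUIC in expectation. Its worst-case fraction and its RRI, both
computed with expected rebates, equal $\alpha\frac kn$. An honest miner has
non-negative expected utility at $\bb$ if and only if
$\alpha\,(kb_{k+1}+(n-k)b_k)\le nb_{k+1}$.
\end{corollary}

\section{Conclusion}

The optimality and uniqueness of \rtfrm\ are decided by the profiles in which the
last confirmed bid ties with the first unconfirmed one. At those profiles, the cap
and the guarantee force every rebate to be $k/n$ times the tied bid. This gives a
proof without a linear program, valid for every deterministic anonymous rebate
function.

\paragraph{Future Work.}
Damle et al.~\cite{dpg} suggest that non-linear rebates may do better on average.
We do not address average-case performance, although Theorem~\ref{thm:main} shows
that every other rebate function within the cap is strictly worse in the worst
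case. Our proof also uses the fact that equal bids receive equal rebates, so it
does not cover non-anonymous rules or transactions of different sizes.

\begin{thebibliography}{99}

\bibitem{apt}
K.~R. Apt, V.~Conitzer, M.~Guo, and E.~Markakis. 2008.
Welfare undominated Groves mechanisms. In \emph{WINE}. arXiv:0810.2865.

\bibitem{atlamaz}
M.~Atlamaz and D.~Yengin. 2008.
Fair Groves mechanisms. \emph{Social Choice and Welfare} 31(4), 573--587.

\bibitem{bailey}
M.~J. Bailey. 1997.
The demand revealing process: To distribute the surplus.
\emph{Public Choice} 91(2), 107--126.

\bibitem{cavallo}
R.~Cavallo. 2006.
Optimal decision-making with minimal waste: Strategyproof redistribution of VCG
payments. In \emph{AAMAS}, 882--889.

\bibitem{chungshi}
H.~Chung and E.~Shi. 2023.
Foundations of transaction fee mechanism design. In \emph{SODA}, 3856--3899.

\bibitem{dpg}
S.~Damle, M.~Padala, and S.~Gujar. 2024.
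Designing redistribution mechanisms for reducing transaction fees in blockchains.
In \emph{AAMAS}. Numbering follows arXiv:2401.13262.

\bibitem{gc07}
M.~Guo and V.~Conitzer. 2007.
Worst-case optimal redistribution of VCG payments. In \emph{ACM EC}, 30--39.

\bibitem{gc09}
M.~Guo and V.~Conitzer. 2009.
Worst-case optimal redistribution of VCG payments in multi-unit auctions.
\emph{Games and Economic Behavior} 67(1), 69--98.

\bibitem{gmac}
M.~Guo, E.~Markakis, K.~R. Apt, and V.~Conitzer. 2013.
Undominated Groves mechanisms.
\emph{Journal of Artificial Intelligence Research} 46, 129--163.

\bibitem{moulin}
H.~Moulin. 2009.
Almost budget-balanced VCG mechanisms to assign multiple objects.
\emph{Journal of Economic Theory} 144(1), 96--119.

\bibitem{porter}
R.~Porter, Y.~Shoham, and M.~Tennenholtz. 2004.
Fair imposition. \emph{Journal of Economic Theory} 118, 209--228.

\bibitem{roughgarden}
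T.~Roughgarden. 2021.
Transaction fee mechanism design. In \emph{ACM EC}, 792.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:imp}}\label{app:imp}

\subsection{Proof of Proposition~\ref{prop:imp}}

\begin{proof}
(i) For every $\xx\in D_{n-1}$, the value $g(\xx)$ is the rebate of the
unconfirmed user $n$ at the profile $(\xx,0)$. Hence $g(\xx)=0$.

(ii) By \IRu\ we have $g\ge0$, so $\hat e_{\mathsf{wc}}\ge0$. Suppose that $\xx$
has at most $k$ positive entries. The price at the profile $(\xx,0)$ is then zero,
so \IRM\ forces all rebates there to vanish. In particular, $g(\xx)=0$.

Now take any genuine bids $b_1\ge\dots\ge b_k>0$. As in~\cite{dpg}, let the miner
fill the block with one fake bid equal to $b_k$ and $n-k-1$ fake zero bids, so
that $S=[k]$. The price is $b_k>0$. For each $i\in[k]$, the list $\bb_{-i}$ has
exactly $k$ positive entries, so $r_i=0$. Hence $\hat e_{\mathsf{wc}}=0$.
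\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:rri}}

\begin{proof}
Under $g^*$, each genuine confirmed user is charged $b_{k+1}$ and receives
$\frac kn b_{k+1}$, and all other rebates are non-negative. The ratio in
Definition~\ref{def:rri} is thus at least $\frac kn$, with equality when $S=[k]$.

Now let $g$ satisfy \IRu\ and Approx-\IRM, and suppose that
$\hat e_{\mathsf{wc}}\ge\frac kn$. Taking $S=[k]$ gives \eqref{eq:frac} with
$f=\frac kn$ whenever $b_{k+1}>0$. When $b_{k+1}=0$, the same inequality follows
from $g\ge0$. Theorem~\ref{thm:main} gives $g=g^*$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rr}}

\begin{proof}
The allocation and the prices are those of \rtfrm, and every realized rebate is
non-negative. This gives AE and \IRu. The expected rebates are those of the rebate
function $\alpha g^*$, so RUIC in expectation follows from
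Section~\ref{sec:props}. Multiplying a rebate function by $\alpha$ multiplies its
worst-case fraction and its RRI by $\alpha$. Finally, an honest miner's expected
utility is
\[
 kb_{k+1}-\alpha\,\frac kn\bigl(kb_{k+1}+(n-k)b_k\bigr),
\]
which is non-negative exactly under the stated condition.
\end{proof}

\end{document}
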